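# A common scaling limit of continuous replica-symmetry breaking in the Ising, Potts and $p$-spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what remains of continuous replica-symmetry breaking when a mean-field spin glass is almost completely frozen. We treat the Sherrington–Kirkpatrick model in a field $h\to\infty$, the balanced $n$-state Potts glass with $n\to\infty$, and the Ising $p$-spin glass in a fixed field with $p\to\infty$. Each model has an explicit temperature scale $\varepsilon\to0$. We prove that at fixed $\tau=T/\varepsilon$ their rescaled free energies and order parameters have the same limit, a Parisi problem with a flat distribution of local fields. The simplest solution of each model is eventually exact for $\tau>4/3$ and fails for $\tau<4/3$. Its rescaled entropy changes sign at $\tau=6/\pi^2$. Using a recent theorem of Lopatto, we show that for $\tau<4/3$ the limiting order parameter has a continuous part and the limiting entropy lies between $0.67\tau^2$ and $\tau^2$.

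## I. Introduction

The order parameter of a mean-field spin glass is a function, and it can rarely be found explicitly. Most quantitative information comes from expansions below a continuous transition. The many-state Potts glass and the $p$-spin glass freeze discontinuously. They offer a different small parameter, the inverse number of states or of interacting spins. In that limit, however, one step of replica-symmetry breaking (1RSB) becomes exact [1,2]. The continuous component is lost just where the models become tractable.

Janiš, Kauch and Klíč [3] compared the Ising, Potts and $p$-spin glasses and stressed how differently they break ergodicity. They found that the 1RSB entropy of the $p$-spin glass is negative at zero temperature for every finite $p$, although exponentially small. They concluded that a continuous component must be present, and left its equation to a higher order in the large-$p$ expansion. For the three-state Potts glass they located the instability of 1RSB at about $0.33\,T_c$ and the zero of its entropy at about $0.16\,T_c$. Their comparison suggests a question. If we magnify the vanishing region in which the simple solution fails, does the continuous component have a limit, and does that limit remember the model?

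The instabilities themselves have long been known from replica calculations [2,4,5]. These give the exponential smallness of the instability temperature for large $p$, and the factor $4/3$ in the large-field de Almeida–Thouless line. Zhou [6] recently proved that the zero-field $p$-spin glass has a single Gardner temperature, below which its order parameter has a continuous part. Lopatto proved that the de Almeida–Thouless line is exact [7] and that the order parameter of the Sherrington–Kirkpatrick model in a field is supported on an interval [8]. These theorems describe one model at fixed parameters. They do not determine the size or the asymptotic shape of the continuous part. A flat distribution of local fields has appeared, without proofs, in the mean-field theory of strongly disordered electron glasses [9].

In this paper we prove that the limit exists and is the same for all three models. We obtain it for every level of the replica hierarchy and for the equilibrium state. It yields sharp asymptotics for the instability temperature, the entropy, and the error of the 1RSB ground-state energy.

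## II. Mean-field models and their soft spins

We write $H_N$ for minus the energy and put
$$F(T)=\lim_{N\to\infty}\frac TN\,\mathbb E\ln\sum_\sigma e^{H_N(\sigma)/T}.$$
Thus $F$ is minus the free-energy density. It is convex and nondecreasing, its derivative is the entropy, and $F(0)=F(0+)$ is minus the ground-state energy. The limit $N\to\infty$ is always taken first. All couplings $J$ and all variables $Z$ are independent standard Gaussians, with density $\varphi$.

One formula covers the three models. It involves the number $n$ of spin states, a variance function $v$ on $[0,1]$, and an initial field $x^0\in\mathbb R^n$. Put $\chi=1-1/n$. For a probability measure $\zeta$ on $[0,1]$ let $\gamma(q)=\zeta([0,q])/T$, and solve
$$-\partial_q\Phi=\frac{v'}2\Big[\Delta\Phi-\gamma\,(1-|\nabla\Phi|^2)\Big],\qquad \Phi(1,x)=\ell_T(x):=T\ln\sum_{i=1}^n e^{x_i/T}.\tag{1}$$
Then $F(T)$ is the minimum over $\zeta$ of
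$$\mathcal P_T(\gamma)=\Psi(\gamma)+\frac\chi2\int_0^1(1-q)\,\gamma\,dv,\qquad \Psi(\gamma):=\Phi(0,x^0).\tag{2}$$
This is the Parisi formula, with a function of $q$ subtracted from the usual solution. It is proved in Ref. [10] for Ising spins and in Ref. [11] for the balanced Potts glass. We also use (1) and (2) at $T=0$ with bounded $\gamma$ and $\ell_0(x)=\max_i x_i$.

The $K$RSB value $F_K(T)$ is the minimum over measures with at most $K+1$ atoms, and $F_\infty=F$. Each model has a *reference solution* with $K_0$ steps, where $K_0$ is $0$ or $1$. Its zero-temperature value is
$$F_*=\mathcal P_0(0)\quad(K_0=0),\qquad F_*=\inf_{q_0,\,m}\mathcal P_0\big(m\mathbf 1_{[q_0,1)}\big)\quad(K_0=1).$$

A spin is soft when the two largest components of its local field nearly coincide. The density of soft spins is measured by a number $\rho\to0$, given below for each model. It fixes the units of temperature and overlap:
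$$\varepsilon=\frac{v'(1)\rho}{4\chi},\qquad \eta=\frac{2\varepsilon^2}{v'(1)}=\frac{\rho\varepsilon}{2\chi}.\tag{3}$$

### A. Ising spin glass

Here $H_N=N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i$ and $h\to\infty$. We have $n=2$, $v(q)=2q$, $x^0=(h,-h)$, $K_0=0$ and $\rho=\varphi(h)$.

### B. Potts glass

Here $H_N=\sqrt{n/(2N)}\sum_{i,j}J_{ij}\delta_{\sigma_i\sigma_j}$ and $n\to\infty$. The model is *balanced*: we sum over configurations in which the $n$ states are asymptotically equally frequent. We have $v(q)=q$, $x^0=0$ and $K_0=1$. With $L=\sqrt{\ln n}$ and $Z_*=\max(Z_1,\dots,Z_{n-1})$, we put
$$\rho=\mathbb E\,\varphi(Z_*-2L)=n^{-(3-2\sqrt2)+o(1)}.$$
The exponent follows from $Z_*/L\to\sqrt2$ and $\mathbb P(Z_*\ge aL)\le n^{1-a^2/2}$.

### C. $p$-spin glass

Here $H_N=\sqrt{p!/(2N^{p-1})}\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}+h\sum_i\sigma_i$, with $h\ge0$ fixed and $p\to\infty$. We have $n=2$, $v(q)=pq^{p-1}$, $x^0=(h,-h)$ and $K_0=1$. The function
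$$f(m)=m^{-1}\ln(2\cosh mh)+m/4$$
has $f''>0$ on $(0,\infty)$. Let $\mu$ be its minimizer, and put
$$\rho=\frac{e^{-\mu^2p/4}}{2\cosh(\mu h)\sqrt{\pi p}}.$$
To leading order, this is the quantity whose square appears in the negative entropy of Ref. [3].

## III. Flat-field theory

### A. Free-energy functional

Fix $\tau>0$. For a compactly supported probability measure $\nu$ on $[0,\infty)$, put $g(s)=\nu([s,\infty))/\tau$ and solve
$$\partial_s\phi=\tfrac12\big[\phi''-g\,(1-\phi'^2)\big],\qquad \phi(0,u)=\tau\ln\big(2\cosh(u/\tau)\big).\tag{4}$$
Primes on $\phi$ denote derivatives in $u\in\mathbb R$. For any $S$ with $\operatorname{supp}\nu\subset[0,S]$ define
$$\begin{aligned}\mathcal L_\tau(\nu)&=\int_{\mathbb R}\big[\phi(S,u)-\mathbb E|u+\sqrt SZ|\big]du+\frac12\int_0^\infty s\,g(s)\,ds\\
&=\frac{\pi^2\tau^2}{12}+\frac12\int_0^\infty g(s)\Big[s-\int_{\mathbb R}(1-\phi'^2)\,du\Big]ds.\end{aligned}\tag{5}$$
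The second line follows by integrating (4) over $u$, and shows that $S$ drops out. Let $\mathcal F_K(\tau)$ be the infimum over measures with at most $K+1$ atoms, and let $\mathcal F=\mathcal F_\infty$ be the unrestricted infimum.

For each $u$, $\phi(S,u)$ is strictly convex in $\nu$. This is the theorem of Auffinger and Chen [12] for the Sherrington–Kirkpatrick model with $\beta^2=S/\tau^2$ and field $u/\tau$. Hence $\mathcal L_\tau$ is strictly convex.

Run a diffusion with drift $g\phi'$ from $s=S$ toward $s=0$, starting from Lebesgue measure, and call its density $w(s,u)$. The first variation of (5) is
$$\delta\mathcal L_\tau=\frac12\int\big[s-W(s)\big]\,\delta g\,ds,\qquad W(s)=\int w\,(1-\phi'^2)\,du.\tag{6}$$

### B. The common limit

**Theorem 1.** Fix $\tau>0$ and $K\in\{0,1,\dots,\infty\}$, and let $T=\tau\varepsilon$. In each of the three limits of Sec. II,
$$F_{K_0+K}(T)=F_*+\rho\varepsilon^2\big[\mathcal F_K(\tau)+o(1)\big].$$
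The infimum $\mathcal F_K(\tau)$ is attained. For $K=\infty$ it has a unique minimizer $\nu_\tau$, and the image of any minimizer of (2) under $q\mapsto(1-q)/\eta$ converges weakly to $\nu_\tau$.

**Theorem 2.**

(a) We have $\mathcal F_0(\tau)=\pi^2\tau^2/12-\tau$. The measure $\nu_\tau$ is a point mass exactly when $\tau\ge4/3$, and then $\nu_\tau=\delta_{2\tau}$.

(b) For $\tau<4/3$, $\nu_\tau$ consists of two atoms, at points $0<a<b$, and a smooth density on $[a,b]$ that is positive near $a$. Moreover,
$$\sqrt2-1\le\nu_\tau(\{a\})\le\tfrac12,\qquad \tfrac32\,\tau^2\le a\le\big(1+\tfrac1{\sqrt2}\big)\tau^2.$$

(c) The function $\mathcal F$ is differentiable, and
$$\Big(\frac{\pi^2}8-\frac9{16}\Big)\tau^2\le\mathcal F'(\tau)\le\tau^2\qquad(0<\tau\le4/3).$$
Consequently $c_*:=-\mathcal F(0+)$ lies in $(0.40,\,0.67)$.

Parts (b) and (c) use Theorem 1.1 of Lopatto's preprint [8]. It states that the minimizer of (2) for the Ising spin glass is supported on an interval, possibly a single point, for all $T>0$ and $h>0$.

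**Corollary 3.** In each of the three limits, with $T=\tau\varepsilon$ and $\tau>0$ fixed, the following hold.

(a) If $\tau>4/3$, every minimizer of (2) eventually has exactly $K_0+1$ atoms. If $\tau<4/3$, then for each finite $K$, eventually $F(T)<F_K(T)$.

(b) The equilibrium entropy is $\rho\varepsilon[\mathcal F'(\tau)+o(1)]$. The entropy of the reference solution is $\rho\varepsilon[\pi^2\tau/6-1+o(1)]$.

(c) The ground state satisfies $F(0)=F_*-[c_*+o(1)]\rho\varepsilon^2$.

For the $p$-spin glass in zero field, $\mu=2\sqrt{\ln2}$. The unique Gardner temperature of Ref. [6] and the error of the 1RSB ground-state energy therefore satisfy
$$T_G\sim\frac{p^{3/2}\,2^{-p}}{3\sqrt\pi},\qquad F_*-F(0)\sim\frac{c_*\,p^{5/2}\,8^{-p}}{32\,\pi^{3/2}}.$$

## IV. Reduction to the flat field

From now on $T=\tau\varepsilon$. Positive constants $C,c$ may depend on $\tau$, on the number $S$ below and, in the $p$-spin glass, on $h$. We call a quantity *small* if it is $O(\rho^c)$. Since $\ln(1/\rho)$ has order $h^2$, $L^2$ or $p$, multiplication by a power of $h$, $L$ or $p$ preserves smallness. In particular, $\varepsilon$ is small.

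### A. General estimates

We use three standard facts about (1), which follow from Itô's formula and the control representation [12,13]. Let $dX=\gamma\nabla\Phi\,dv+dB_v$ with $X_0=x^0$, and write $r(q)=v(1)-v(q)$.

*Comparison.* The function $\Phi$ is convex in $x$, its gradient is a probability vector, and $\nabla^2\Phi\le1/T$. It increases with the terminal condition and decreases with $\gamma$. Each $x_i$ solves the equation, and $\ell_{1/m}$ solves it when $\gamma=m$. Hence $\Phi\ge\max_ix_i$, and $\Phi(q,\cdot)\le\ell_{1/m}$ if $\gamma\ge m$ on $[q,1)$ and $T\le1/m$.

*Constant steps.* If $\gamma=m$ on $[q,q')$ and $t=v(q')-v(q)$, then
$$\Phi(q,x)=m^{-1}\ln\mathbb E\,e^{m\Phi(q',x+\sqrt tZ)}-mt/2.\tag{7}$$
The transition law of $X$ is the Gaussian law tilted by $e^{m\Phi(q',\cdot)}$.

*Variations.* The process $M_q=\nabla\Phi(q,X_q)$ is a martingale, so
$$\Gamma(q)=\big(\mathbb E|M_q|^2-1/n\big)/\chi\in[0,1]$$
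is nondecreasing. The functional $\Psi$ is convex on bounded $\gamma\ge0$, monotone or not. Its first variation is $-\frac\chi2\int(1-\Gamma)\,\delta\gamma\,dv$. Furthermore,
$$G:=\chi\frac{d\Gamma}{dv}=\mathbb E\operatorname{tr}(\nabla^2\Phi)^2,\qquad \frac{dG}{dv}\ge-2\gamma\,\sup_x\|\nabla^2\Phi\|\;G.\tag{8}$$
The inequality holds because $\nabla^2\Phi(q,X_q)$ has drift $-\gamma(\nabla^2\Phi)^2dv$.

It follows that every minimizer at $T>0$, with or without a bound on the number of atoms, satisfies on its support
$$\Gamma(q)=q,\qquad V(q):=\int_q^1[\Gamma(u)-u]\,dv(u)=\text{const}.\tag{9}$$
For finite $K$, move an atom or transfer mass between atoms. For $K=\infty$, the function $V$ is minimal on the support. The endpoints cause no exception, since $\Gamma(0)\ge0$ and $\Gamma(1)<1$. Likewise, a minimizer defining $F_*$ has $q_0=0$ or $\Gamma(q_0)=q_0$.

**Lemma 4.** Let $0<\theta\le1/T$, fix an index $i$, and put $R=e^{\theta^2r(q)}\sum_{j\ne i}e^{-\theta(x_i-x_j)}$. At temperature $T$ or $0$,
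$$0\le\Phi(q,x)-x_i\le R/\theta,\qquad 1-|\nabla\Phi(q,x)|^2\le6R,\tag{10}$$
$$0\le\Phi(q,x)-\max_jx_j\le T\ln n+\sqrt{2r(q)\ln n},\tag{11}$$
$$\Psi(\gamma)\ge\mathbb E\max_j\big(x^0_j+\sqrt{v(q)}Z_j\big)-\tfrac12\textstyle\int_0^q\gamma\,dv.\tag{12}$$
If $\gamma\le A$ on $[q,q']$ and $v(q')-v(q)\ge(2\pi A)^{-2}$, then
$$\|\nabla^2\Phi(q,\cdot)\|\le4\pi A.\tag{13}$$

*Proof.* Comparison with $\gamma=0$ gives $\Phi\le\mathbb E\,\ell_T(x+\sqrt rZ)$, which proves (11). It also proves the first part of (10), because $\ell_T(y)\le y_i+\theta^{-1}\sum_{j\ne i}e^{\theta(y_j-y_i)}$. Lowering $x_i$ by $1/\theta$ and using convexity gives $1-\partial_i\Phi\le eR$. Since $1-|\nabla\Phi|^2\le2(1-\partial_i\Phi)$, the second part follows. For (12), drop the term $\gamma|\nabla\Phi|^2$ on $[0,q]$.

A directional derivative of $\Phi$ is bounded by $1$ and solves a heat equation with drift at most $A$. By Duhamel's formula, the supremum $b(t)$ of its gradient after variance $t$ satisfies
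$$b(t)\le t^{-1/2}+A\int_0^t(t-t')^{-1/2}b(t')\,dt'.$$
Thus $\sqrt t\,b(t)\le2$ while $\pi A\sqrt t\le1/2$, which gives (13). ∎

### B. Input from the models

We call a pair $(q_0,m)$ *regular* if

- $q_0=m=0$, in the Ising spin glass;
- $q_0=0$ and $m-2L$ is small, in the Potts glass;
- $q_0\le1-c$ and $m-\mu$ is small, in the $p$-spin glass.

Order the components of $x$ as $x_{(1)}\ge x_{(2)}\ge\dots$ and put
$$z(x)=\tfrac12\big(x_{(1)}-x_{(2)}\big),\qquad \Xi_\delta(x)=\sum_{j\ge3}e^{-(x_{(1)}-x_{(j)})/\delta}.$$
The first quantity measures the softness of a spin. The second measures the competition from further states, and vanishes for $n=2$.

**Proposition 5.**

(a) The value $F_*$ is attained at a regular pair. Every minimizer defining $F_{K_0+K}(T)$ has the form
$$\zeta=mT\delta_{q_0}+(1-mT)\zeta',\tag{14}$$
where $(q_0,m)$ is regular and $r(q_1)$ is small for $q_1=\min\operatorname{supp}\zeta'$.

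(b) Let $\gamma$ be nondecreasing and equal to $m\mathbf 1_{[q_0,1)}$ on $[0,q)$, with $(q_0,m)$ regular and temperature $T$ or $0$. Let $\delta\ge T+\sqrt{r(q)}$ be small. Then the density $k$ of $z(X_q)$ satisfies, for $u>0$,
$$\frac{k(\delta u)}{2\rho}\to1,\qquad k(\delta u)\le C\rho\,e^{u},\qquad\text{and}\qquad\mathbb E\,\Xi_\delta(X_q)=o(\rho\delta).\tag{15}$$

We prove this in Sec. V. The rest of the reduction does not depend on the model.

### C. Expansion of the free energy

Introduce the variable $s=r(q)/(2\varepsilon^2)$. For fixed $S$, define $q_*$ by $s(q_*)=S$ and call $[q_*,1]$ the *window*. There $1-q=\eta s\,[1+o(1)]$.

**Lemma 6.** Let $\zeta$ have the form (14) with $(q_0,m)$ regular. Suppose that $\zeta'$ is supported in the window and that its image under $s$ converges weakly to $\nu$. With $\bar\gamma=m\mathbf 1_{[q_0,1)}$,
$$\mathcal P_T(\gamma)=\mathcal P_0(\bar\gamma)+\rho\varepsilon^2\big[\mathcal L_\tau(\nu)+o(1)\big].$$
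Moreover, $\tilde W(s):=[1-\Gamma(q)]/\eta$ converges to $W(s)$ uniformly on $[0,S]$.

*Proof.* Put $\delta=2T+\sqrt{r(q_*)}$, a constant multiple of $\varepsilon$. In the window, $\tilde g=\varepsilon\gamma$ converges to $g$ in $L^1(ds)$. Let $\tilde\phi$ solve (4) with $\tilde g$.

*Two states suffice.* Fix a field $x$ at $q_*$, label its components in decreasing order, and keep these labels in $\Xi$ throughout the window. The function
$$\Phi^{12}=\frac{x_1+x_2}2+\varepsilon\,\tilde\phi\Big(s,\frac{x_1-x_2}{2\varepsilon}\Big)$$
solves (1) with only the first two terms kept in $\ell_T$. The difference $D=\Phi-\Phi^{12}$ solves a linear equation whose drift has components in $[0,\gamma]$. At $q=1$ we have $0\le D\le T\,\Xi_T$. Across the window, the drift moves each component by at most $CT$, and the noise has variance at most $CT^2$. Hence
$$0\le D\le CT\,\Xi_T\tag{16}$$
throughout the window.

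The same bound holds for the solution $\bar\Phi$ with $\bar\gamma$ and temperature $0$. Its two-state part $\bar\phi(S,u)$ tends to $\mathbb E|u+\sqrt SZ|$. Therefore, at $q_*$,
$$\Phi-\bar\Phi=\varepsilon\,(\tilde\phi-\bar\phi)(S,z/\varepsilon)+O(T\,\Xi_\delta).$$
By (10), the first term is at most $C\varepsilon e^{-2z/\delta}$ in absolute value.

*The value.* By (11), $m(\Phi-\bar\Phi)$ is uniformly small at $q_*$. Below $q_*$ we have $\gamma=\bar\gamma$, so (7) gives
$$\Phi(0,x^0)-\bar\Phi(0,x^0)=\bar{\mathbb E}(\Phi-\bar\Phi)+o\big(\bar{\mathbb E}|\Phi-\bar\Phi|\big).$$
Here $\bar{\mathbb E}$ averages over the field at $q_*$ of the diffusion associated with $\bar\Phi$. By (15) and dominated convergence, the right side divided by $\rho\varepsilon^2$ tends to the first integral in (5). By (3), the linear terms in (2) differ by
$$\frac\chi2\int_{q_*}^1(1-q)(\gamma-m)\,dv=\rho\varepsilon^2\Big[\frac12\int s\,g\,ds+o(1)\Big].$$

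*The overlap.* The Hessian of $D$ is bounded by $1/T$. Taylor's formula with step $T\min(1,\sqrt{\Xi_T})$ and (16) give
$$|\nabla D|\le C\sqrt{\Xi_T}\le C\,\Xi_{2T}.$$
Start the diffusions of $\Phi$ and $\Phi^{12}$ at $(q_*,x)$ with the same noise. Since $\int_{q_*}^1\gamma\,dv\le CT$, Gronwall's inequality gives $\mathbb E|M_q-M^{12}_q|\le C\,\Xi_{2T}(x)$.

Now $1-|M^{12}|^2=\frac12(1-\tilde\phi'^2)$. By Jensen's inequality and (10), its conditional mean is at most $Ce^{-2z(x)/\delta}$. Averaging over $x$ with (15) gives $\chi(1-\Gamma)=\frac12\rho\varepsilon[W(s)+o(1)]$. The convergence is uniform because $\tilde W$ is monotone and $W$ is continuous. ∎

*Proof of Theorem 1.* Take a minimizer (14) and put $\delta=T+\sqrt{r(q_1)}$. Use (9), then (10) with $\theta=1/\delta$, then (15):
$$1-q_1=1-\Gamma(q_1)\le C\,\mathbb E\big[e^{-2z/\delta}+\Xi_\delta\big]\le C\rho\delta.$$
Thus $r(q_1)\le v'(1)(1-q_1)\le C\varepsilon\big(T+\sqrt{r(q_1)}\big)$, and so $r(q_1)\le C\varepsilon^2$. The measure $\zeta'$ therefore lies in a fixed window.

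It has at most $K+1$ atoms, and so does any subsequential limit $\nu$ of its image. Since $\mathcal P_0(\bar\gamma)\ge F_*$, Lemma 6 gives, along that subsequence,
$$\liminf\frac{F_{K_0+K}(T)-F_*}{\rho\varepsilon^2}\ge\mathcal L_\tau(\nu).$$
Conversely, combine any competitor $\nu'$ with the regular pair attaining $F_*$. Lemma 6 bounds the upper limit by $\mathcal L_\tau(\nu')$. Hence $\nu$ is a minimizer and the values converge. For $K=\infty$, strict convexity makes $\nu$ unique. The mass $mT$ of the remaining atom tends to zero. ∎

## V. Equilibrium states of the three models: Asymptotic solutions

We now prove Proposition 5.

### A. Ising spin glass

Let $q_1$ be the lowest point of the support. Below it $\gamma=0$, so the half-difference of the two fields at $q_1$ is $h+\sqrt{q_1}Z$. Equations (9) and (10), with $i=1$ and $\theta=h/2$, give
$$1-q_1\le12\,e^{2\theta^2-2\theta h}=12\,e^{-h^2/2}.$$
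This proves (a). When $1-q$ is small, the density of $h+\sqrt qZ$ at $y$ is
$$\rho\,[1+o(1)]\exp\big(hy/q-y^2/2q\big),$$
uniformly in $y$. Since $h\delta\to0$, this proves (b).

### B. Potts glass

*Leading order.* The trial function $\gamma=2L$ gives $\mathcal P\le L$, at temperature $T$ or $0$. Consider any nondecreasing $\gamma$ with $\mathcal P(\gamma)\le L$. Since $\Psi\ge0$, the function $\gamma/L$ is bounded on compact subsets of $[0,1)$. By (12) and Fatou's lemma, each subsequential limit $\kappa$ satisfies
$$\sqrt{2q}-\frac12\int_0^q\kappa+\frac12\int_0^1(1-u)\,\kappa\,du\le1\qquad(0\le q<1).$$
At $q=1/2$ this says $\int_{1/2}^1(1-u)\kappa\le\int_0^{1/2}u\kappa$. A nondecreasing $\kappa$ must then be constant on $(0,1)$. The displayed inequality is an equality at $q=1/2$, so its left side is stationary there, which forces $\kappa=2$. Using (12) once more, we have
$$\gamma(q)/L\to2\quad(0<q<1),\qquad \Psi(\gamma)\ge L/2-o(L).\tag{17}$$
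In particular, the infimum $F_*$ is attained, with $q_0\to0$ and $m\sim2L$.

*Overlaps near zero.* Take two copies of $X$ that coincide until $q\le1/200$ and then run independently until $2q$. Then $\mathbb E|M_q|^2=\mathbb E\,M_{2q}\cdot M'_{2q}$. The drifts are at most $3L$, so the Girsanov density of the pair with respect to Brownian paths has second moment at most $e^{27L^2q}$.

For Brownian paths, each component of $M_{2q}$ lies in $[0,1]$ and has mean $1/n$. The two endpoints have correlation $1/2$. Gaussian hypercontractivity, $\mathbb E\,\psi(B)\psi(B')\le\|\psi\|_{3/2}^2$, then bounds the mean scalar product by $n\cdot n^{-4/3}$. The Cauchy–Schwarz inequality gives
$$\mathbb E|M_q|^2\le n^{27q/2-1/6}\le n^{-1/12}.$$
By (8) and (13), $G$ drops by at most a constant factor over an interval of length $L^{-2}$ in $[0,1/4]$. Hence $\Gamma'\le CL^2n^{-1/12}<1$ on $[0,1/400]$. Since $\Gamma(0)=0$ by symmetry, no support point lies in $(0,1/400]$. By (17) there is an atom at $0$. The same argument gives $q_0=0$ for $F_*$.

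*Intermediate overlaps.* Fix $q\in(1/2,1)$. Let $\tilde\gamma$ equal $2L$ on $[0,q)$ and $L/q$ on $[q,1)$. For independent copies $Y_i\ge0$ of a random variable and $1\le\alpha\le2$,
$$\mathbb E\Big(\sum_iY_i\Big)^\alpha\le(n\,\mathbb EY_1)^\alpha+n\,\mathbb EY_1^\alpha.$$
To see this, write the power as $\sum_iY_i(\sum_jY_j)^{\alpha-1}$ and use subadditivity and Jensen's inequality. Apply it with $Y_i=e^{LZ_i/\sqrt q}$ and $\alpha=2q$. Comparison and (7) give
$$\Psi(\tilde\gamma)\le\frac1{2L}\ln\big(2n^{1+2q}\big)-Lq=\frac L2+o(L).$$
Convexity gives $\Psi(\tilde\gamma)\ge\Psi(\gamma)+\frac\chi2\int(1-\Gamma)(\gamma-\tilde\gamma)$. With (17), we obtain $\int_q^1(1-\Gamma)\to0$. Thus $\Gamma\to1$ on $(1/2,1]$.

Suppose that support points $q\ge1/400$ have a limit below $1$. By (9) this limit is at most $1/2$, and monotonicity of $\Gamma$ gives
$$V(q)\ge\int_q^{1/2}(q-u)\,du+\frac18-o(1)=\frac{q(1-q)}2-o(1).$$
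The largest support point tends to $1$, by (17) and $\gamma(1)=1/T$. There $V\to0$, which contradicts (9). So $\zeta$ has the form (14) with $q_0=0$, $m\sim2L$ and $q_1\to1$.

*Rates.* Define the *planted law* at $q$ by adding $mq$ to one uniformly chosen component of $\sqrt qZ$. For $q\to1$, outside an event of small probability, the planted component exceeds $1.8L$ and all others are below $1.5L$. Let $\pi_q$ be the probability that the planted component is the largest. Then $1-\pi_q$ is small and
$$\mathbb E\,e^{m\sqrt q\max_iZ_i}=n\,e^{m^2q/2}\,\pi_q.$$
Since $\max_ix_i\le\Phi\le\ell_{1/m}$, the law of $X_{q_1}$ is at most $1/\pi_{q_1}$ times the planted law. Equation (10) with $\theta=10L$ now shows that $1-q_1=1-\Gamma(q_1)$ is small. Finally, (7) gives
$$L\ge\mathcal P\ge\frac{L^2+\ln\pi_{q_1}}m+\frac{\chi m}4,$$
so $m-2L$ is small. For $F_*$, use this last inequality with $q_1=1$. This proves (a).

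*Soft spins.* In the setting of (b), $m(\Phi-\max_ix_i)$ is uniformly small by (11). Up to a factor $1+o(1)$, the law of $X_q$ is therefore the planted law restricted to the event that the planted component is the largest. Write the other components as $\sqrt qZ_j$, with maximum $\sqrt qZ_*$. Given these, the gap $d=2z>0$ has density
$$q^{-1/2}\,\varphi\big(Z_*-m\sqrt q+d/\sqrt q\big).$$
The Gaussian tail bounds give $0\le Z_*\le10L$ and $n\varphi(Z_*)\le L^4$, outside an event of probability $O(n^{-10})$. We have $\varphi(y+t)=\varphi(y)e^{-yt-t^2/2}$, and both $m\sqrt q-2L$ and $L\delta$ are small. The first two claims in (15) follow.

Given such a value of $Z_*$, the remaining $n-2$ variables are independent Gaussians conditioned to lie below it. The conditional mean of $\sum_je^{-\sqrt q(Z_*-Z_j)/\delta}$ over these variables is at most $Cn\varphi(Z_*)\delta\le CL^4\delta$. Hence
$$\mathbb E\,\Xi_\delta\le CL^4\delta\cdot\rho\delta+O(n^{-9})=o(\rho\delta).$$

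### C. $p$-spin glass

Write $\Phi=(x_1+x_2)/2+\psi(q,y)$ with $y=(x_1-x_2)/2$. The corresponding scalar process $Y_q$ starts at $h$, has noise variance $v/2$, and has drift $\gamma\psi'$ per unit variance. Also $\Gamma=\mathbb E\,\psi'^2$.

*Leading order.* The trial function $\gamma=\mu$ gives $\mathcal P\le f(\mu)$. Consider any nondecreasing $\gamma$ satisfying this bound. Since $\Psi\ge0$ and
$$\int_{1-1/p}^1(1-q)\,dv\to1-2/e>1/4,$$
we have $\gamma\le C$ on $[0,1-1/p]$. Choose $A$ with $\mathbb E|h+\sqrt{A/2}\,Z|\ge f(\mu)+1$. Then (12) gives $\gamma\ge c_0:=2/A$ wherever $v\ge A$. In particular, $F_*$ is attained, with $v(q_0)\le A$ and $c_0\le m\le C$.

*Low overlaps.* Fix $A'\ge A$. At the point where $v=A'$, (13) gives $\psi''\le C$. There $Y$ lies in any fixed neighborhood of zero with probability at least $c$, because its drift is bounded. Since $\psi'(q,0)=0$ and $\Gamma$ is monotone, $\Gamma\le1-c$ wherever $v\le A'$.

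By (9), support points in this range lie in $[0,1-c]$. The same holds for $q_0$ in $F_*$. On $[0,1-c]$, the derivative $\Gamma'\le Cv'$ is small, so the equation $\Gamma(q)=q$ has at most one root. Since $\gamma>0$ at $v=A$, there is exactly one support point $q_0$ with $v(q_0)\le A'$.

*Intermediate overlaps.* Wherever $v\ge A$, the function $\tanh(c_0y)$ is a subsolution of the equation for $\psi'$ on $y>0$. The maximum principle gives $\psi'\ge\tanh(c_0y)$ there. By Itô's formula, $e^{c_0^2v/4}\operatorname{sech}(c_0Y)$ is then a supermartingale, and
$$1-\Gamma(q)\le e^{-c_0^2[v(q)-A]/4}.$$
Choose $A'$ so large that $\int_{v\ge A'}(1-\Gamma)\,dv\le1/10$. A support point with $v(q)\ge A'$ and $q\le1-1/p$ would have $V(q)>1/10$.

A support point $q>1-1/p$ has $v(q)\ge p/e$, so $1-q=1-\Gamma(q)$ and $V(q)$ are small. Such a point exists, because $\gamma(1)=1/T$. By (9), the intermediate points are excluded. We obtain (14) with $r(q_1)$ small and $c_0\le m\le C$.

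*Rates and soft spins.* Uniformly in $y$ and $t$,
$$\mathbb E\,e^{m|y+\sqrt{t/2}\,Z|}=2\cosh(my)\,e^{m^2t/4}-O(1).\tag{18}$$
Insert $\psi(q_1,y)\ge|y|$ in (7), taking $q_1=1$ in the case of $F_*$. Equation (18) and Jensen's inequality show that $\mathcal P\ge f(m)$ up to a small error. Since $\mathcal P\le f(\mu)$ and $f''>0$, the difference $m-\mu$ is small. This proves (a).

For (b), put $t=v(q)-v(q_0)$, so that $p-t$ is small. By (11) and (18), the density of $Y_q$ given $Y_{q_0}=y_0$ is, uniformly in $y$ and $y_0$,
$$[1+o(1)]\,\frac{e^{-(y-y_0)^2/t}}{\sqrt{\pi t}}\;\frac{e^{m|y|-m^2t/4}}{2\cosh my_0}.$$
This is at most $C\rho e^{m|y|}$. It is asymptotic to $\rho$ when $y\to0$ and $y_0\to h$. Since $v(q_0)$ is small, (15) follows. The proof of Proposition 5 is complete. ∎

## VI. Continuous replica-symmetry breaking in the flat field

We use the following properties of (4), from Lemmas 2.1 and 3.1 of Ref. [8]. The function $\phi''$ is positive, even and nonincreasing in $|u|$. Every $u$-derivative of $\phi$ of order at least two is $O(\operatorname{sech}^2(u/\tau))$. Itô's formula applies to polynomials in these derivatives.

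The density $w$ has two monotonicity properties. First, the Feynman–Kac formula gives
$$w(s,u)=\mathbb E\exp\Big(-\int_s^Sg\,\phi''(t,U_t)\,dt\Big),\qquad dU=-g\phi'\,dt+dB,\quad U_s=u.$$
The drift is odd, so $|U|$ can be coupled monotonically in $|u|$. Hence $0<w\le1$, and $w$ is nondecreasing in $|u|$.

Second, $w\,e^{-g(s+)\phi}$ is nonincreasing in $|u|$. For a step function $g$, it evolves by the heat flow as $s$ decreases. At a jump of size $j>0$, it is multiplied by $e^{-j\phi}$. Both operations preserve nonnegative even functions that decrease in $|u|$. General $g$ follows by approximation.

### A. One atom

For $\nu=\delta_a$, the solution of (4) is stationary on $[0,a]$. Thus
$$\mathcal L_\tau(\delta_a)=\frac{\pi^2\tau^2}{12}+\frac{a^2}{4\tau}-a,$$
which is minimal at $a=2\tau$. For this measure $W(2\tau)=2\tau$, and
$$W'(s)=\int w\,\phi''^2\,du\le\frac1\tau\int\operatorname{sech}^4y\,dy=\frac4{3\tau},\tag{19}$$
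with equality at $s=2\tau$. For $s<2\tau$ we used $w\le1$. For $s>2\tau$ we used that the heat flow decreases the $L^2$ norm.

By (6) and convexity, $\delta_{2\tau}$ is optimal exactly when $2\tau$ minimizes $\int_0^s[t-W(t)]\,dt$. By (19), this holds for $\tau\ge4/3$ and fails for $\tau<4/3$. This proves Theorem 2(a).

### B. Continuous part

Let $\tau<4/3$ and apply Theorem 1 to the Ising spin glass. By Lopatto's theorem, the rescaled supports are intervals, on which $\tilde W(s)=s$. Along a subsequence they converge to an interval $[a,b]$ containing $\operatorname{supp}\nu_\tau$. Lemma 6 gives $W(s)=s$ on $[a,b]$. We have $a<b$ by Theorem 2(a), and $a>0$ because $W(0)>0$.

We now differentiate this identity, following Ref. [8]. Write $\langle P\rangle=\int wP\,du$. Itô's formula gives $-W''=\langle\phi'''^2\rangle-2g\langle\phi''^3\rangle$ almost everywhere. Hence
$$g=\frac{\langle\phi'''^2\rangle}{2\langle\phi''^3\rangle}\quad\text{on }(a,b).\tag{20}$$
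The $s$-derivative of each such moment has the form $\langle P_0\rangle+g\langle P_1\rangle$, with further polynomial moments. By induction, $g$ is smooth up to both endpoints. Since $g(b-)>0$, there is an atom at $b$. One more differentiation gives the density of $\nu_\tau$:
$$-\tau g'=\frac{\tau\,\big\langle\phi''''^2-12g\,\phi''\phi'''^2+6g^2\phi''^4\big\rangle}{2\langle\phi''^3\rangle}.\tag{21}$$

At $s=a$, the function $\phi$ still equals its initial value. Put
$$\lambda=\tau g(a+)=1-\nu_\tau(\{a\}),\qquad I_j=\int w(a,\tau y)\operatorname{sech}^{2j}y\,dy.$$
The relations $W(a)=a$, $W'(a)=1$ and (20) become
$$a=\tau I_1,\qquad I_2=\tau,\qquad I_3=\frac{2I_2}{2+\lambda}.$$
The function $w$ increases in $|y|$, while $w\cosh^{-\lambda}y$ decreases. Chebyshev's correlation inequality, together with $\int\operatorname{sech}^{\alpha+2}/\int\operatorname{sech}^\alpha=\alpha/(\alpha+1)$, gives
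$$\frac{2j-\lambda}{2j+1-\lambda}\le\frac{I_{j+1}}{I_j}\le\frac{2j}{2j+1}.\tag{22}$$
For $j=2$ this yields $1/2\le\lambda\le2-\sqrt2$. For $j=1$ it then yields $3/2\le a/\tau^2\le1+1/\sqrt2$.

The numerator of (21) at $a$ is a positive multiple of
$$16I_2-48(1+\lambda)I_3+(36+48\lambda+6\lambda^2)I_4\ \ge\ \frac{-8+4\lambda+28\lambda^2-6\lambda^3}{7-\lambda}\,I_3,$$
where we used (22) with $j=3$. The cubic equals $1/4$ at $\lambda=1/2$ and increases on $[0,1]$. So the density is positive near $a$, which proves Theorem 2(b).

### C. Entropy

By Theorem 1, $\mathcal F$ is a limit of convex functions. For $\tau\ge4/3$, the smooth function $\mathcal F_0$ touches it from above, so it is differentiable there.

For $\tau<4/3$, vary $\tau$ while keeping $a$ fixed and keeping $g$ fixed on $(a,\infty)$. This is admissible because $\lambda<1$. Again a differentiable function touches $\mathcal F$ from above, and
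$$\mathcal F'(\tau)=\tau\int w(a,\tau y)\,\mathsf s(y)\,dy-\frac{a^2}{4\tau^2},\qquad \mathsf s(y)=\ln(2\cosh y)-y\tanh y.$$
The ratio $\mathsf s/\operatorname{sech}^2$ increases in $|y|$. Indeed, both functions vanish at infinity, and the ratio of their derivatives is the increasing function $y/(2\tanh y)$. We also have $\int\mathsf s=\pi^2/6$ and $\int\mathsf s\cosh=\int\operatorname{sech}=\pi$. Since $w$ increases and $w/\cosh y$ decreases, Chebyshev's inequality gives
$$\frac{\pi^2}{12}\,I_1\le\int w\,\mathsf s\,dy\le I_1.$$
With $\alpha=a/\tau^2\in[3/2,\,1+1/\sqrt2]$, it follows that
$$\frac{\pi^2}8-\frac9{16}\le\frac{\pi^2\alpha}{12}-\frac{\alpha^2}4\le\frac{\mathcal F'(\tau)}{\tau^2}\le\alpha-\frac{\alpha^2}4\le1.$$
Integrating down from $\mathcal F(4/3)=4\pi^2/27-4/3$ gives the bounds on $c_*$. This proves Theorem 2(c). ∎

### D. Proof of Corollary 3

(a) Let $\tau>4/3$. By (8), $\tilde W'(s-t)\ge e^{-4t/\tau^2}\tilde W'(s)$. Hence
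$$\tilde W'(s)\le e^{4d/\tau^2}\,\frac{\tilde W(s)-\tilde W(s-d)}d\qquad(d\le s\le S).$$
Choose $0<d<W(0)$ with $e^{4d/\tau^2}\cdot4/(3\tau)<1$. By Lemma 6 and (19), eventually $\tilde W'<1$ on $[d,S]$. The function $(1-q)/\eta$ has $s$-derivative at least $1$, and it eventually lies below $\tilde W$ on $[0,d]$. So $\Gamma(q)=q$ has at most one root in the window, and $\zeta'$ is a single atom.

For $\tau<4/3$, the unique minimizer $\nu_\tau$ has infinite support. Thus $\mathcal F<\mathcal F_K$ for every finite $K$, and Theorem 1 applies.

(b) One-sided derivatives of convex functions converge wherever their limit is differentiable. This gives the equilibrium entropy. The entropy of the reference solution is the $T$-derivative of (2) at fixed optimal $q_0,m,q_1$, namely
$$\mathbb E\,\partial_T\ell_T(X_{q_1})-\frac\chi{2T^2}\int_{q_1}^1(1-q)\,dv.$$
Direct differentiation gives $\partial_T\ell_T=\mathsf s(z/T)+O(\Xi_{2T})$. By (15), the first term is $\rho\varepsilon[\pi^2\tau/6+o(1)]$. Since $s(q_1)\to2\tau$, the subtracted term is $\rho\varepsilon[1+o(1)]$.

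(c) Convexity and monotonicity give $F(T)-TF'(T)\le F(0)\le F(T)$. Apply Theorem 1 and part (b), and then let $\tau\to0$. ∎

## VII. Conclusions

We magnified the low-temperature region in which the simplest solutions of the Ising, balanced Potts and $p$-spin glasses fail. In all three limits, a soft spin chooses between two states, and the field that separates them is uniformly distributed. The model enters only through the units (3) and the reference energy. In particular, the continuous part of the zero-field $p$-spin order parameter is asymptotically a rescaled copy of that of the Sherrington–Kirkpatrick model. The temperature is the same, and the field $h\sim\sqrt{2p\ln2}$ is chosen to match $\varepsilon$.

The limit also orders the two symptoms of failure discussed in Ref. [3]. The reference solution ceases to be the equilibrium state at $\tau=4/3$, while its entropy turns negative only at $\tau=6/\pi^2$. The ratio of these temperatures is $9/(2\pi^2)\approx0.456$ in all three limits. The ratio $0.16/0.33\approx0.48$ found there for three Potts states is already close, although our theorems do not cover that case.

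We have proved positivity of the limiting density only near the Edwards–Anderson edge $a$, not on all of $[a,b]$. For the Potts glass we have shown that the limit has a continuous part, but not that the order parameter has one at finite $n$. The Potts glass without the balance constraint is not treated.
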